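\documentclass{article}
\usepackage[left=2cm,right=2cm,top=1.5cm,bottom=2.5cm]{geometry}
\usepackage{enumerate,amsmath,amsthm,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Dominance-based algorithms for multi-objective bi-level optimization\\ and their query complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad Evolutionary methods for Multi-Objective Bi-Level Optimization (MOBLO) are guided by Pareto dominance, and they are observed to scale poorly in both the dimension and the number of objectives. We ask how much of this cost is forced by dominance information itself. We consider smooth unconstrained problems with $m$ possibly nonconvex upper-level objectives, one strongly convex lower-level objective, and $n$ variables in total. An algorithm receives exact answers to two kinds of questions: whether one point dominates another at the upper level, and which of two responses to the same decision is better at the lower level. We propose a randomized algorithm, dMOBA, that finds an $\eps$-Pareto stationary point with probability at least $3/4$ using $(C/\eps)^{m-1}+\widetilde O(m^3n\eps^{-2})$ queries. The first term pays for one dominating step at the initial point. Everything after that step has polynomial cost. For fixed $m$, we prove that every randomized algorithm needs $\Omega(\eps^{1-m})$ queries when there are at least $m$ upper-level variables, and $\Omega(n\eps^{-2})$ queries when there are at least $C\eps^{-2}(\eps^{-2}+\log n)$. In the latter regime dMOBA is optimal up to logarithmic factors.

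\vspace{3pt}
\noindent\textbf{Keywords}\quad multi-objective, bi-level optimization, Pareto dominance, Pareto stationary, query complexity

\section{Introduction}

We study the Multi-Objective Bi-Level Optimization (MOBLO) problem
\begin{equation}\label{MOBLO}
\min_{x\in\R^{n_1},\,y\in\R^{n_2}} F(x,y):=(F_1(x,y),\dots,F_m(x,y))
\quad\text{s.t.}\quad y=y^*(x):=\argmin_{y'\in\R^{n_2}} f(x,y').
\end{equation}
The upper-level (UL) objectives $F_i$ are smooth and may be nonconvex. The lower-level (LL) objective $f$ is smooth and strongly convex in $y$. We write $n=n_1+n_2$.

Such problems have long been treated by evolutionary algorithms \cite{DebSinha}. Yang, Yao, Yin, Zeng and Zhang \cite{Yang} attribute the difficulties of these algorithms on large problems to their lack of gradient information. They propose a single-loop gradient method, gMOBA, and prove that its limit points are Pareto stationary. In their experiments, three standard evolutionary solvers miss the Pareto front of a quadratic instance with $n_1=n_2=100$.

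A method guided by dominance does face two obstacles. First, near the Pareto set almost all pairs of points are incomparable. Where the best common descent slope is $\eps$, a random perturbation may dominate the current point with probability only of order $\eps^{m-1}$. This search appears to be needed anew at every step. Second, learning a direction in $\R^{n_1}$ takes about $n_1$ trial decisions, and each of them appears to need an LL solve in $\R^{n_2}$. Together they suggest a cost of $\eps^{1-m}n_1n_2$ for each of $\eps^{-2}$ steps. This leads to the question of the present paper:

\smallskip
{\it How many comparisons does MOBLO require when the upper level reveals nothing but Pareto dominance?}

\subsection{Main Contributions}

We show that these costs add and do not multiply. Our results hold under the smoothness conditions of Assumption \ref{A}, with exact answers. We count comparisons, and not function evaluations or arithmetic.
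\begin{itemize}
\item We propose a dominance-based algorithm, dMOBA. With probability at least $3/4$ it finds an $\eps$-Pareto stationary point using
\[
(C/\eps)^{m-1}+Cm^3(n_1+n_2)\,\eps^{-2}\log^4(mn/\eps)
\]
queries (Theorem \ref{main}). The first term disappears if we are given one unit direction along which all $F_i$ have slope at most $-\eps$ at the initial point. So the scarcity of dominating points has to be overcome only once.

\item We prove that both terms are necessary for randomized algorithms. If $n_1\ge m\ge2$ and $\eps\le c\,m^{-5/2}$, at least $\frac1{10}(c\,m^{-5/2}/\eps)^{m-1}$ queries are needed (Theorem \ref{lowm}). If $\eps$ is small and $n_1\ge C\eps^{-2}(\eps^{-2}+\log n)$, at least $cn\eps^{-2}$ are needed, even if arbitrary one-bit questions about values and derivatives are allowed (Theorem \ref{lown}). For fixed $m$ this determines the complexity up to logarithms in high dimension. For fixed dimensions with $n_1\ge m\ge4$, the complexity is exactly $\Theta(\eps^{1-m})$.

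\item We show that points violating the LL constraint can be essential. For fixed $n_1\ge m\ge4$ and fixed $n_2$, there is a family of instances on which dMOBA needs $\widetilde O(\eps^{-2})$ queries, while every algorithm whose UL queries involve only feasible pairs needs $\Omega(\eps^{1-m})$ (Corollary \ref{cor}).
\end{itemize}
The main device is to keep the last successful step. Adding a multiple of it to any trial direction makes that direction dominating, and the smallest sufficient multiple can be found by bisection. This turns the partial order into a numerical function. We use that function to choose a new step so central that it remains a descent direction at the next iterate.

\subsection{Related Work}

{\bf Multi-Objective Optimization.}
Steepest descent reaches an $\eps$-Pareto stationary point in $O(\eps^{-2})$ iterations \cite{FVV}. The complexity bounds for direct multisearch in \cite{CDGR} use function values in a sufficient decrease test. The loss of selection pressure under dominance with many objectives is well documented \cite{ITN}, and it has been studied through descent cones in \cite{SLC}. Teytaud \cite{Teytaud} gave lower bounds for approximating an entire Pareto front by dominance comparisons. Our bounds concern a single stationary point. We know of no earlier matching bounds for that task on smooth nonconvex problems.

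{\bf Bi-level Optimization.}
Gradient methods for MOBLO are analyzed in \cite{Yang,FORUM,MOBL}. From gMOBA \cite{Yang} we take the adjoint form of the hypergradient and the principle of carrying auxiliary information between iterations. For one UL objective, Aghasi, Kwon and Ghadimi \cite{AKG} obtain a zeroth-order bound linear in $n_1+n_2$. Their penalty function needs numerical values of both objectives. Direct-search and rank-based bi-level methods appear in \cite{DKRZ,OA}.

{\bf Optimization by Comparisons.}
For a single objective, see \cite{JNR,BGR,Tao,Wang,SX}. Several of our tools have known origins. Coordinate line searches by comparison are used in \cite{JNR}. Obtaining a conjugate direction from minimizers on parallel subspaces is Powell's idea \cite{Powell}. The function $\rho$ in Lemma \ref{worst} is the Gerstewitz functional of a cone \cite{GW}, and recovering a normal from membership queries at a randomly perturbed point follows \cite{LSV}. Our trial direction is the scale-invariant Nash bargaining direction of \cite{Navon}, used within an analytic-center cutting-plane scheme. Theorem \ref{lown} combines the hidden chain of \cite{CDHS} with a count of answer strings as in \cite{TG}. We add a gate that makes each link of the chain cost $\Omega(n)$ bits on average.

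\section{Preliminaries}

Inequalities between vectors are componentwise, and norms are Euclidean or operator norms. The initial UL point is $x^0=0$. Put $\varphi_i(x)=F_i(x,y^*(x))$ and $\Phi=(\varphi_1,\dots,\varphi_m)$. The constants $0<\mu\le1\le L$, the number $m$ and the accuracy $\eps\in(0,1/2]$ are known to the algorithm.

\begin{assumption}\label{A}\phantom{1}
\begin{enumerate}[(a)]
\item The function $f(x,\cdot)$ is $\mu$-strongly convex for every $x$, and $\nabla f$ and $\nabla^2f$ are $L$-Lipschitz on $\R^n$.
\item Each $\nabla F_i$ is $L$-Lipschitz and has norm at most $L$ on $\R^n$.
\item We have $\|y^*(x^0)\|\le L$, and $\varphi_i(x^0)-\inf\varphi_i\le L$ for each $i$.
\end{enumerate}
\end{assumption}

This is a quantitative form of the setting of \cite{Yang}, without its UL constraint set and nonsmooth terms. In Sections 2 and 3, the letter $C$ and the constants in $O(\cdot)$ depend only on $\mu$ and $L$.

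\begin{definition}
A point $x$ is {\it $\eps$-Pareto stationary} if $\chi(x)\le\eps$, where
\[
\chi(x):=\dist\big(0,\conv\{\nabla\varphi_1(x),\dots,\nabla\varphi_m(x)\}\big)=\max_{\|d\|\le1}\min_i\,\ip{-\nabla\varphi_i(x)}{d}.
\]
\end{definition}

\begin{definition}
A {\it UL query} names $z,z'\in\R^n$ and asks whether $F(z)\le F(z')$. An {\it LL query} names $x,y,y'$ and asks whether $f(x,y)\le f(x,y')$. A {\it dominance-based algorithm with $Q$ queries} is a measurable, possibly randomized rule that chooses queries adaptively and, whatever the answers, returns a point of $\R^{n_1}$ after at most $Q$ of them.
\end{definition}

A negative UL answer does not say which objective is responsible. No answer changes if each $F_i$ and each $f(x,\cdot)$ is composed with its own strictly increasing function.

Let $Y(x)$ be the Jacobian of $y^*$. Define
\[
Z(x)d=(d,Y(x)d),\qquad G_i(x)=\nabla F_i(x,y^*(x)),\qquad \psi_x(w)=\max_i\,\ip{G_i(x)}{w}.
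\]
The following facts are standard consequences of $Y=-[\nabla^2_{yy}f]^{-1}\nabla^2_{yx}f$; see \cite{GhW}.

\begin{lemma}\label{reg}
We have $\nabla\varphi_i=Z^\top G_i$. There is a constant $\ell\ge L$, depending only on $\mu$ and $L$, such that $\|Z(x)\|\le\ell$ and the maps $Z$ and $\nabla\varphi_i$ are $\ell$-Lipschitz.
\end{lemma}

In particular,
\begin{equation}\label{joint}
\chi(x)>\eps\quad\Longrightarrow\quad \sigma^*(x):=\dist\big(0,\conv\{G_1(x),\dots,G_m(x)\}\big)>\eps/\ell .
\end{equation}

\begin{definition}
For $\sigma>0$, a unit vector $\zeta\in\R^n$ is a {\it $\sigma$-seed} at $x$ if $\psi_x(\zeta)\le-\sigma$.
\end{definition}

A seed lives in the joint space of $(x,y)$. It need not be tangent to the graph of $y^*$.

\section{Dominance-based Multi-Objective Bilevel Algorithm}

\subsection{Algorithm Formulation}

The algorithm uses three elementary procedures, which are constructed in Section \ref{prelim}. The first approximates $y^*(x)$ and products with $Z(x)$ and $Z(x)^\top$ by LL queries. The second, $\mathrm{Sign}_\tau(x,w)$, tests by one UL query whether $\psi_x(w)\le0$, up to a tolerance $\tau$.

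The third procedure needs a $\sigma$-seed $\zeta$ at $x$. The seed fixes a scale for every objective:
\begin{equation}\label{scaled}
\gamma_i=-\ip{G_i(x)}{\zeta}\in[\sigma,L],\qquad a_i=\nabla\varphi_i(x)/\gamma_i .
\end{equation}
Given $u\ne0$, the procedure $\mathrm{Worst}_{\tau,p}(u)$ returns a vector $b$ such that, with probability at least $1-p$,
\begin{equation}\label{wspec}
\|b-a_i\|\le\tau\ \text{ for some } i,\qquad \ip{b}{u}\ge\max_j\,\ip{a_j}{u}-\tau\|u\| .
\end{equation}

The scales $\gamma_i$ are unknown, so we cannot use the min--max step of gMOBA. Moreover, an objective is visible only in directions where it is the worst one. Algorithm \ref{dir} deals with both issues. It computes a scale-invariant direction for the objectives found so far. It then searches for a missed objective by Gaussian perturbations shaped to respect those already found. Its parameters are
\[
\theta=\frac1{\sqrt{8\log(20m)}},\qquad \beta=\frac{\eps}{2L},\qquad \tau=\frac{\beta}{32m\sqrt n},\qquad N=\Big\lceil12\log\frac{2m}{p}\Big\rceil,\qquad p'=\frac{p}{4mN}.
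\]

\begin{algorithm}[ht]
\caption{$\mathrm{Direction}(x,\zeta,\sigma,p)$}\label{dir}\small
\begin{algorithmic}[1]
\STATE set $S=\{\mathrm{Worst}_{\tau,p'}(e_1)\}$;
\FOR{rounds $1,\dots,m$}
\STATE if no $d$ satisfies $\ip{b}{d}<0$ for all $b\in S$, return \textsc{stop};
\STATE let $d$ maximize $\sum_{b\in S}\log\ip{-b}{d}$ over $\|d\|\le1$; set $s_b=\ip{-b}{d}$ and $M=I+\sum_{b\in S}bb^\top/s_b^2$;
\FOR{trials $1,\dots,N$}
\STATE draw $\xi\sim\mathcal N(0,M^{-1})$ and set $u=d+\theta\xi$; call $u$ {\it admissible} if $\|u\|\le4\sqrt n$ and $\ip{b}{u}\le-s_b/2$ for all $b\in S$;
\STATE if $u$ is admissible, compute $b'=\mathrm{Worst}_{\tau,p'}(u)$; if also $\ip{b'}{u}>-\beta/(4m)$, add $b'$ to $S$ and end this round;
\ENDFOR
\STATE if nothing was added in this round, return the unit vector $d$;
\ENDFOR
\STATE return \textsc{stop}.
\end{algorithmic}
\end{algorithm}

The main method is Algorithm \ref{alg}. It takes a number $\bar\sigma\in[\eps/\ell,1]$, with default value $\eps/\ell$, and uses
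\begin{gather*}
\omega=\frac{\theta\eps}{2m},\qquad \alpha=\frac{\omega}{16L\ell^2},\qquad r=\frac{\omega}{10L\ell},\qquad K=\Big\lceil\frac{40L}{\alpha\omega}\Big\rceil,\\
N_0=\big\lceil 8(2L/\bar\sigma)^{m-1}\big\rceil,\qquad \sigma_0=\frac{\eps}{50m\ell N_0\sqrt n},\qquad \sigma_k=\frac{r\eps}{2\ell\sqrt n}\quad(k\ge1).
\end{gather*}

\begin{algorithm}[ht]
\caption{dominance-based Multi-Objective Bilevel Algorithm (dMOBA)}\label{alg}\small
\begin{algorithmic}[1]
\STATE draw $N_0$ independent uniform unit vectors in $\R^n$; let $\zeta^0$ be the first one for which $\mathrm{Sign}_{\sigma_0}(x^0,\cdot)$ answers yes; if there is none, return $x^0$;
\STATE compute $y^0$ within $\alpha\omega/(8L)$ of $y^*(x^0)$, and set $z^0=(x^0,y^0)$;
\FOR{$k=0,1,\dots,K-1$}
\STATE call $\mathrm{Direction}(x^k,\zeta^k,\sigma_k,1/(10K))$; if the result is \textsc{stop}, return $x^k$; otherwise denote it by $d^k$;
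\STATE set $x^{k+1}=x^k+\alpha d^k$, compute $y^{k+1}$ within $\alpha\omega/(8L)$ of $y^*(x^{k+1})$, and set $z^{k+1}=(x^{k+1},y^{k+1})$;
\STATE set $\zeta^{k+1}=(z^{k+1}-z^k)/\|z^{k+1}-z^k\|$;
\STATE ask whether $F(z^{k+1})\le F(z^k)$, and run $\mathrm{Sign}_{\sigma_{k+1}}(x^{k+1},\zeta^{k+1}\pm re_j)$ for $j=1,\dots,n$; if any answer is no, return $x^k$;
\ENDFOR
\STATE return $x^k$ for a uniformly random $k\in\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

Line 1 is the only blind search. At every later iterate, the seed is the previous step.

\subsection{Convergence Analysis}

\subsubsection{Preliminary Results on dMOBA}\label{prelim}

Whenever we work at a point $x$, a vector within distance $L$ of $y^*(x)$ is assumed to be available. In Algorithm \ref{alg} it is the origin at $x^0$, and $y^k$ at $x^{k+1}$.

\begin{lemma}\label{follower}
Let $\tau\in(0,1/2]$. Each of the following can be computed with error at most $\tau$ using $Cn\log^2(n/\tau)$ LL queries:
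\begin{enumerate}[(i)]
\item $y^*(x)$;
\item $Z(x)u$, for a given unit vector $u\in\R^{n_1}$;
\item $Z(x)^\top w$, for a given unit vector $w\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) More generally, we minimize the restriction $\phi$ of $f(x,\cdot)$ to an affine subspace, starting within distance $L$ of its minimizer. Use orthonormal coordinates on the subspace. At a point $y$, let $t_j$ minimize $t\mapsto\phi(y+te_j)$. Then $t_j=-\partial_j\phi(y)/h_j$ for some $h_j\in[\mu,L]$. Hence
\[
y^+:=y+\frac\mu L\sum_jt_je_j=y-P\nabla\phi(y),\qquad \frac{\mu}{L^2}I\preceq P\preceq\frac1LI,
\]
with $P$ diagonal. Smoothness gives $\phi(y^+)\le\phi(y)-\frac{\mu}{2L^2}\|\nabla\phi(y)\|^2$. By strong convexity, $E:=\sqrt{\phi-\min\phi}$ therefore satisfies $E(y^+)\le(1-\frac{\mu^2}{2L^2})E(y)$.

The function $E$ is $\sqrt L$-Lipschitz, because $\|\nabla\phi\|^2\le2LE^2$. So an error $\eta$ in each $t_j$ adds at most $\eta\sqrt{Ln}$ to this recursion. With $\eta=\tau/(C\sqrt n)$, the values of $E$, and hence all $|t_j|$, stay below a constant. Ternary search finds each $t_j$ with $C\log(n/\tau)$ comparisons, and $C\log(n/\tau)$ steps reach accuracy $\tau$.

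(ii) Compute $y^*(x)$ and $y^*(x+su)$ within $s^2$. By Lemma \ref{reg}, their difference quotient is $Y(x)u+O(s)$. Take $s=\tau/C$.

(iii) It suffices to compute $Y(x)^\top c$ for a unit vector $c\in\R^{n_2}$. Let $H=\nabla^2_{yy}f(x,y^*(x))$, let $s>0$ be small, and compute $\tilde y$ within $s^2$ of $y^*(x)$. Let $\hat y$ minimize $f(x,\cdot)$ on the hyperplane $\{y:\ip{c}{y-\tilde y}=s\}$. Comparing its value with that of $\tilde y+sc$ gives $\|\hat y-y^*(x)\|=O(s)$. Compute a point $\bar y$ of the hyperplane within $s^2$ of $\hat y$, and put $v=(\bar y-\tilde y)/s$. Then $\ip cv=1$ and $1\le\|v\|\le C$. The vector $\nabla_yf(x,\hat y)$ is a multiple of $c$, and it equals $sHv+O(s^2)$. Thus, for small $s$,
\[
Hv=\nu c+O(s),\qquad \nu=\ip{v}{Hv}+O(s)\ge\mu/2 .
\]
So $v$ approximates the direction of the adjoint vector $H^{-1}c$.

For $x'=x+se_j$, let $t_j$ minimize $t\mapsto f(x',\tilde y+tv)$, and put $y'=\tilde y+t_jv$. Comparing with $t=0$ gives $\|y'-y^*(x')\|=O(s)$. Therefore
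\[
0=\ip{v}{\nabla_yf(x',y')}=\ip{Hv}{y'-y^*(x')}+O(s^2)=\nu\big(t_j-s\ip{c}{Y(x)e_j}\big)+O(s^2).
\]
One line search, carried out to accuracy $s^2$, thus gives the $j$-th entry of $Y(x)^\top c$ within $O(s)$. Take $s=\tau/(C\sqrt n)$.
\end{proof}

Part (iii) is what avoids the product $n_1n_2$. Each trial decision needs only a one-dimensional LL solve.

\begin{lemma}\label{sign}
Let $\|w\|\le R$, and let $\tilde z=(x,\tilde y)$ with $\|\tilde y-y^*(x)\|\le\tau/(2LR)$. Define $\mathrm{Sign}_\tau(x,w)$ to be the UL query ``$F(\tilde z+sw)\le F(\tilde z)$'' with $s=\tau/(LR^2)$. The answer yes implies $\psi_x(w)\le\tau$, and the answer no implies $\psi_x(w)>-\tau$.
\end{lemma}

\begin{proof}
The quotient $(F_i(\tilde z+sw)-F_i(\tilde z))/s$ differs from $\ip{G_i(x)}{w}$ by at most $LR\|\tilde y-y^*(x)\|+LsR^2/2\le\tau$.
\end{proof}

One computation of $\tilde y$ serves all tests with the same $x$, $\tau$ and $R$.

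\begin{lemma}\label{worst}
Let $\sigma\in(0,1]$ and $\tau,p\in(0,1/2]$. There is a procedure $\mathrm{Worst}_{\tau,p}$ that always uses at most $Cn\log^2(mn/(\sigma\tau p))$ queries. If $\zeta$ is a $\sigma$-seed at $x$, its output satisfies \eqref{wspec} with probability at least $1-p$.
\end{lemma}

\begin{proof}
We may take $\|u\|=1$. Suppose that $\zeta$ is a $\sigma$-seed, and put
\[
A_i=G_i(x)/\gamma_i,\qquad D=L/\sigma\ge\|A_i\|,\qquad \rho(w)=\max_i\,\ip{A_i}{w}.
\]
Then $a_i=Z(x)^\top A_i$ and $\ip{G_i(x)}{w+t\zeta}=\gamma_i(\ip{A_i}{w}-t)$. So the test $\mathrm{Sign}_{\sigma\eta}(x,w+t\zeta)$ shows either $\rho(w)\le t+\eta$ or $\rho(w)>t-\eta$. For $\|w\|\le2\ell$, bisection over $|t|\le2\ell D$ gives $\rho(w)$ within $2\eta$ using $O(\log(D/\eta))$ tests.

Set $\delta=\tau/(8D\sqrt n)$ and $s=p\delta/(m^2\sqrt n)$. Compute $Z(x)u$ within $\delta$ and add a uniform random vector from $[-\delta,\delta]^n$. Call the result $w$. Then $\|w-Z(x)u\|\le\tau/(4D)$. Every unit vector $a$ has an entry of modulus at least $n^{-1/2}$, so $\Pr(|\ip aw|\le s)\le s\sqrt n/\delta$. Hence, with probability at least $1-p$,
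\[
|\ip{A_i-A_j}{w}|>s\|A_i-A_j\|\qquad\text{whenever } A_i\ne A_j .
\]
On this event, $\rho$ equals a single linear function $\ip{A_i}{\cdot}$ on the closed ball of radius $s$ about $w$. For that index,
\[
\ip{a_i}{u}\ge\rho(w)-\tau/4\ge\max_j\,\ip{a_j}{u}-\tau/2 .
\]
Evaluate $\rho$ at $w,w+se_1,\dots,w+se_n$ with $\eta=s\tau/(16\ell\sqrt n)$. The difference quotients form a vector $\tilde A$ with $\|\tilde A-A_i\|\le\tau/(4\ell)$. Use Lemma \ref{follower}(iii) to compute $b$ within $\tau/4$ of $Z(x)^\top\tilde A$. Then $\|b-a_i\|\le\tau/2$, and \eqref{wspec} follows.

The bisection outputs lie in $[-2\ell D,2\ell D]$ whatever the answers are. So, with or without a valid seed, every required relative accuracy is at least a constant times a fixed power of $\sigma\tau p/(mn)$. This gives the query bound.
\end{proof}

\subsubsection{Fundamental Descent Lemmas}

In the next lemma the guaranteed slope does not depend on the quality $\sigma$ of the seed. This is why the seeds do not deteriorate along the run.

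\begin{lemma}\label{center}
For $\sigma\in(0,1]$ and $p\in(0,1/2]$, Algorithm \ref{dir} always uses at most $Cmn\log(2m/p)\log^2(mn/(\sigma\eps p))$ queries. If $\chi(x)>\eps$ and $\zeta$ is a $\sigma$-seed at $x$, then with probability at least $1-p$ it returns a unit vector $d$ such that
\begin{equation}\label{slope}
\ip{\nabla\varphi_i(x)}{d}\le-\omega,\qquad i=1,\dots,m.
\end{equation}
\end{lemma}

\begin{proof}
There are at most $mN+1$ calls of $\mathrm{Worst}$, which gives the query bound. With probability at least $1-p/2$, all of them satisfy \eqref{wspec}. We first describe the run on this event.

Choose a unit vector $d^*$ with $\ip{-\nabla\varphi_i(x)}{d^*}>\eps$ for all $i$. By \eqref{scaled}, $\ip{-a_i}{d^*}>2\beta$. Hence $\ip{-b}{d^*}\ge\beta$ for every $b\in S$, and line 3 does not stop. The optimality of $d$ in line 4 gives
\[
\sum_{b\in S}\frac{\ip{-b}{d^*}}{s_b}\le\sum_{b\in S}\frac{\ip{-b}{d}}{s_b}=|S|\le m .
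\]
All terms on the left are positive. Therefore
\begin{equation}\label{nash}
s_b\ge\beta/m\quad(b\in S),\qquad (d^*)^\top Md^*\le1+m^2\le4m^2 .
\end{equation}
For admissible $u$ we have $\tau\|u\|\le\beta/(8m)$. If $b'$ and some $b\in S$ are within $\tau$ of the same $a_i$, then
\[
\ip{b'}{u}\le-s_b/2+2\tau\|u\|\le-\beta/(4m),
\]
and $b'$ is not added. So the members of $S$ correspond to distinct objectives. Nothing can be added in round $m$, and a direction is returned.

Call a round {\it bad} if $\ip{-a_i}{d}\le\theta(a_i^\top M^{-1}a_i)^{1/2}$ for some $i$. Condition on the history before the trials of a bad round, and regard its $N$ samples as drawn in advance. Each sample has $\ip{a_i}{u}\ge0$ with probability at least $\Pr(\mathcal N(0,1)\ge1)>0.158$.

We now bound the probability that a sample is inadmissible. For $b\in S$, the relation $M\succeq bb^\top/s_b^2$ gives $b^\top M^{-1}b\le s_b^2$. Hence
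\[
\Pr\big(\ip bu>-s_b/2\big)\le e^{-1/(8\theta^2)}=\frac1{20m}.
\]
Since $M\succeq I$, we also have $\Pr(\|u\|>4\sqrt n)\le\Pr(\|\xi\|>10\sqrt n)\le0.01$. So each sample is admissible and has $\ip{a_i}{u}\ge0$ with probability more than $0.09$. For such a sample, \eqref{wspec} gives $\ip{b'}{u}\ge-\beta/(8m)$, so the round does not return $d$. The probability that some bad round has no such sample is at most $m(0.91)^N\le p/2$.

With probability at least $1-p$, then, $d$ comes from a round that is not bad. The Cauchy--Schwarz inequality and \eqref{nash} give
\[
\ip{-a_i}{d}>\theta\,(a_i^\top M^{-1}a_i)^{1/2}\ge\frac{\theta}{2m}\ip{-a_i}{d^*},\qquad i=1,\dots,m.
\]
Multiplying by $\gamma_i$ yields \eqref{slope}.
\end{proof}

\begin{proposition}\label{step}
At iteration $k$ of dMOBA, the following hold.
\begin{enumerate}[(i)]
\item If $d^k$ satisfies \eqref{slope} at $x^k$, then $F_i(z^{k+1})\le F_i(z^k)-\frac58\alpha\omega$ for every $i$, and every answer in line 7 is yes.
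\item If every answer in line 7 is yes and $\chi(x^{k+1})>\eps$, then $\zeta^{k+1}$ is a $\sigma_{k+1}$-seed at $x^{k+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The accuracy of the LL solves gives, for every iterate,
\begin{equation}\label{val}
|F_i(z^k)-\varphi_i(x^k)|\le\alpha\omega/8 .
\end{equation}
By Lemma \ref{reg}, $\varphi_i(x^{k+1})-\varphi_i(x^k)\le-\alpha\omega+\ell\alpha^2/2\le-\frac78\alpha\omega$. The claimed decrease follows. Also $\|z^{k+1}-z^k\|\le2\ell\alpha$, so the smoothness of $F_i$ gives
\[
\ip{\nabla F_i(z^{k+1})}{z^{k+1}-z^k}\le-\tfrac58\alpha\omega+2L\ell^2\alpha^2=-\tfrac12\alpha\omega .
\]
Consequently
\[
\psi_{x^{k+1}}(\zeta^{k+1})\le-\frac{\omega}{4\ell}+\frac{\alpha\omega}8\le-\frac{\omega}{5\ell},
\qquad
\psi_{x^{k+1}}(\zeta^{k+1}\pm re_j)\le-\frac{\omega}{10\ell}\le-\sigma_{k+1}.
\]
By Lemma \ref{sign}, no sign test can answer no.

(ii) The $2n$ sign tests give $\ip{G_i(x^{k+1})}{\zeta^{k+1}}+r\|G_i(x^{k+1})\|_\infty\le\sigma_{k+1}$. By \eqref{joint}, the second term on the left exceeds $r\eps/(\ell\sqrt n)=2\sigma_{k+1}$.
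\end{proof}

\subsubsection{Convergence Towards Pareto Stationarity}

It remains to find the first seed. We recall that a cap of Euclidean radius $t\le2$ on the unit sphere of $\R^q$ has normalized measure at least $\frac12(t/2)^{q-1}$ \cite[Lemma 2.3]{Ball}.

\begin{lemma}\label{start}
If $\chi(x^0)>\eps$ and $\sigma^*(x^0)\ge\bar\sigma$, then line 1 of dMOBA finds a $\sigma_0$-seed with probability at least $0.96$.
\end{lemma}

\begin{proof}
The span $V$ of the vectors $G_i(x^0)$ has dimension at most $m$ and contains a $\bar\sigma$-seed $\zeta^*$. Let $w$ be a uniform unit vector in $\R^n$. Its normalized projection onto $V$ is uniform on the unit sphere of $V$. If this normalized projection is within $\bar\sigma/L$ of $\zeta^*$, then $\psi_{x^0}(w)\le0$. This has probability at least $\frac12(\bar\sigma/(2L))^{m-1}$. So some sample has $\psi_{x^0}\le0$ with probability at least $1-e^{-4}>0.98$.

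For a unit vector $a$ we have $\Pr(|\ip aw|\le t)\le t\sqrt n$. By \eqref{joint}, $\|G_i(x^0)\|>\eps/\ell$ for every $i$. So the probability that some sample has $|\psi_{x^0}|\le\sigma_0$ is at most $N_0m\sqrt n\,\ell\sigma_0/\eps=0.02$. Outside this event, Lemma \ref{sign} shows that the test accepts exactly the samples with $\psi_{x^0}\le0$, and all of them are $\sigma_0$-seeds.
\end{proof}

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, and let $\bar\sigma=\eps/\ell$. Then dMOBA uses at most
\begin{equation}\label{bound}
\big\lceil8(2L/\bar\sigma)^{m-1}\big\rceil+Cm^3n\,\eps^{-2}\log^4(mn/\eps)
\end{equation}
queries. With probability at least $3/4$, its output $\hat x$ is $\eps$-Pareto stationary and, if $\chi(x^0)>\eps$, also satisfies $\Phi(\hat x)<\Phi(x^0)$. Moreover:
\begin{enumerate}[(i)]
\item the same holds for any $\bar\sigma\in[\eps/\ell,1]$ on instances with $\sigma^*(x^0)\ge\bar\sigma$;
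\item if a $\sigma_0$-seed at $x^0$ (for example, an $\eps$-seed) is supplied in place of line 1, the same holds without the first term of \eqref{bound}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the event that the following two statements hold. If $\chi(x^0)>\eps$, a $\sigma_0$-seed $\zeta^0$ is obtained. Every call of $\mathrm{Direction}$ that meets the hypotheses of Lemma \ref{center} returns a vector satisfying \eqref{slope}. By \eqref{joint} and Lemmas \ref{start} and \ref{center}, $\Pr(\mathcal E)\ge0.96-0.1$ in each case of the theorem.

Assume $\mathcal E$, and suppose that iteration $k$ is reached with $\chi(x^k)>\eps$. Then $\zeta^k$ is a $\sigma_k$-seed; for $k\ge1$ this is Proposition \ref{step}(ii). So $d^k$ satisfies \eqref{slope}. By Proposition \ref{step}(i), the algorithm does not return at this iteration, and every $F_i(z^k)$ drops by at least $\frac58\alpha\omega$. Hence any point returned before line 9 is $\eps$-Pareto stationary.

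Suppose that line 9 is reached. Line 7 ensures that $F_1(z^k)$ is nonincreasing. By \eqref{val} and Assumption \ref{A}(c), its total decrease is at most $2L$. So at most $4L/(\alpha\omega)\le K/10$ indices $k<K$ have $\chi(x^k)>\eps$. The overall success probability is therefore at least $0.86-0.1>3/4$. If $\chi(x^0)>\eps$, a successful output on $\mathcal E$ has index $k\ge1$, and
\[
\varphi_i(x^k)\le F_i(z^1)+\tfrac18\alpha\omega\le\varphi_i(x^0)-\tfrac38\alpha\omega .
\]

To count the queries, put $\Lambda=\log(mn/\eps)$. Then $K\le Cm^2\Lambda\eps^{-2}$, and each iteration $k\ge1$ costs at most $Cmn\Lambda^3$. Since $\log(1/\sigma_0)\le Cm\Lambda$, lines 1--2 and iteration $0$ cost at most $N_0+Cm^3n\Lambda^3$. Summing gives \eqref{bound}.
\end{proof}

\section{Lower Bounds}

In this section $\mu\le1$ and $L\ge10$. Except in Corollary \ref{cor}, the letters $c,C,C_1,C_2$ denote positive absolute constants. Both proofs draw a random instance. By averaging, it suffices to treat deterministic algorithms.

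\subsection{Dependence on the Number of Objectives}

\begin{theorem}\label{lowm}
Let $n_1\ge m\ge2$ and $\eta:=112\,m^{5/2}\eps\le1$. For every dominance-based algorithm that makes at most $\frac1{10}\eta^{1-m}$ UL queries, there is an instance satisfying Assumption \ref{A} on which it returns an $\eps$-Pareto stationary point with probability less than $1/4$.
\end{theorem}

\begin{proof}
Let $b_1,\dots,b_m$ be independent standard Gaussian vectors in $\R^{2m}$. Put $c_i=b_i$ for $i<m$, and $c_m=\eta b_m-\sum_{i<m}b_i$. Define
\begin{equation}\label{inst}
\Theta(x)=(\cos x_1,\sin x_1,\dots,\cos x_m,\sin x_m),\qquad F_i(x,y)=\frac{\ip{c_i}{\Theta(x)}}{7m^{3/2}},\qquad f(x,y)=\tfrac12\|y\|^2 .
\end{equation}
Since $\mathbb E\sum_i\|c_i\|^2\le4m^2$, we have $\max_i\|c_i\|\le7m$ with probability at least $0.9$. In that case $F_i$ and its first two derivatives are bounded by $1$, and Assumption \ref{A} holds.

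{\it A fixed pair is rarely comparable.} Suppose that $D=\Theta(x)-\Theta(x')\ne0$. The variables $\xi_i=-\ip{b_i}{D}/\|D\|$ are independent standard Gaussians. The relation $F(x,y)\le F(x',y')$ means that
\[
\xi_1,\dots,\xi_{m-1}\ge0,\qquad \xi_1+\dots+\xi_{m-1}\le\eta\,\xi_m .
\]
Put $k=m-1$. Given $\xi_m$, this region has volume at most $|\eta\xi_m|^k/k!$, and the Gaussian density is at most $1$. Also $\mathbb E|\xi_m|^k\le\sqrt{(2k-1)!!}\le k!$. So the relation has probability at most $\eta^{m-1}$.

{\it A fixed point is rarely stationary.} The Jacobian of $\Theta$ in the first $m$ coordinates has orthonormal columns. So the gradients of the functions $\ip{b_i}{\Theta(\cdot)}$ at a fixed $x$ are the rows of a standard Gaussian $m\times m$ matrix $A$. Let $h=(1,\dots,1,m/\eta)$ and $d=A^{-1}h$, padded with zeros. Then $\ip{\nabla\varphi_i(x)}{d}=1/(7m^{3/2})$ for all $i$. By rotation invariance, $\|h\|/\|d\|$ has the law of $1/\|A^{-1}e_1\|$. This is the distance from one row of $A$ to the span of the others, so it has the law of $|\mathcal N(0,1)|$. It is at least $1/8$ with probability at least $0.9$. Since $\|h\|<2m/\eta$, in that case
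\[
\chi(x)\ge\frac1{7m^{3/2}\|d\|}>\frac{\eta}{112\,m^{5/2}}=\eps .
\]

Now run the algorithm with true LL answers, and answer a UL query by yes exactly when $\Theta(x)=\Theta(x')$. This run does not depend on the $b_i$. The true run differs from it with probability at most $0.1$, and its output is $\eps$-Pareto stationary with probability at most $0.1$. Conditionally on $\max_i\|c_i\|\le7m$, the success probability is at most $0.2/0.9<1/4$.
\end{proof}

\subsection{Dependence on the Dimension}

The second bound holds for a stronger oracle. A {\it one-bit query} names two points of $\R^n$. It asks any measurable yes/no question about the whole function $f$ and the germs of $F$ at the two points, that is, the restrictions of $F$ to arbitrarily small neighborhoods. This includes UL and LL queries, comparisons in a single objective, and any one bit of a gradient.

\begin{theorem}\label{lown}
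Let $m\ge1$, $\eps\le c$ and $n_1\ge C\eps^{-2}(\eps^{-2}+\log n)$. For every randomized algorithm that makes at most $cn\eps^{-2}$ one-bit queries, there is an instance satisfying Assumption \ref{A}, with quadratic $f$, on which it returns an $\eps$-Pareto stationary point with probability less than $1/4$.
\end{theorem}

\begin{proof}
{\it Step 1: the instance.} Fix smooth nonnegative functions $\Gamma,p,q$ on $\R$ as follows.
\begin{itemize}
\item $\Gamma$ is nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$.
\item $p$ is supported in $[-2,4]$, is nondecreasing on $(-\infty,2]$, and has $p'\ge3$ on $[-1,2]$.
\item $q$ is nondecreasing, vanishes on $(-\infty,1]$, is constant on $[6,\infty)$, and has $q'\ge6+\max|p'|$ on $[2,5]$.
\end{itemize}
Then
\begin{equation}\label{push}
p'(s)+q'(s)\ge s+1\qquad\text{for all } s\le5 .
\end{equation}
For an integer $T\ge2$ and $s\in\R^T$, define
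\[
P(s)=\sum_{t=1}^TP_t(s),\qquad P_t(s)=p(s_t)\,\Gamma\Big(\sum_{j<t}\Gamma(s_j-4)\Big).
\]
At any $s$, the term $P_t$ vanishes with all its derivatives unless $t$ is the first index with $s_t<4$ and the inner sum is less than $1$. Since $\Gamma'^2\le2\|\Gamma''\|_\infty\Gamma$, the gradient of the inner sum is bounded in that case. Its Hessian is diagonal and bounded. So $P$, $\nabla P$ and $\nabla^2P$ are bounded independently of $T$.

Put $d_1=\lceil n_1/2\rceil$ and $d_2=n-d_1$, so that $d_2\ge n/2\ge d_1$. Write $x=(\xi,w)$ with $\xi\in\R^{d_1}$. Let $u_1,\dots,u_T$ be a uniformly random orthonormal system in $\R^{d_1}$. Independently, let $B$ be a $d_2\times d_1$ matrix with independent $\mathcal N(0,1/d_2)$ entries and row blocks $B_w,B_y$. Then $\Pr(\|B\|>3)\le e^{-d_2/2}$ \cite[Theorem II.13]{DS}. With $s_t=\ip{u_t}{\xi}$ and $r=(w,y)-B\xi$, set
\[
W(\xi,r)=\Gamma\Big(\frac{\|\xi\|}R-1\Big)\Big[\sum_{t=1}^Tq(s_t)+\Gamma(4\|r\|-1)\,P(s)\Big].
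\]
The bracket has size $O(T)$, gradient $O(\sqrt T)$ and Hessian $O(1)$. So there is $C_1$ such that, for all $R\ge\sqrt T$, we have $0\le W\le C_1T$, $\|\nabla W\|\le C_1\sqrt T$ and $\|\nabla^2W\|\le C_1$. Fix $R=(C_1+1)\sqrt T$. Let $h(\xi)=\frac12\|\xi\|^2$ for $\|\xi\|\le R$, and $h(\xi)=R\|\xi\|-\frac12R^2$ otherwise. Define
\[
\bar F(x,y)=h(\xi)+\sqrt{1+\|r\|^2}-W(\xi,r),\qquad f(x,y)=\tfrac12\|y-B_y\xi\|^2 .
\]
If $\|B\|\le3$, then $\|\nabla^2f\|\le10$. Also, for some $C_2$, the gradient of $\bar F$ is $C_2$-Lipschitz and bounded by $C_2\sqrt T$, and $\bar F(0)-\inf\bar F\le C_2T$. Take
\[
\lambda=5C_2\eps,\qquad T=\lfloor\lambda^{-2}\rfloor,\qquad F_1(z)=\dots=F_m(z)=\lambda^2C_2^{-1}\bar F(z/\lambda).
\]
Assumption \ref{A} then holds whenever $\|B\|\le3$. Since $y^*$ is linear, we may rescale all points by $\lambda$. The task becomes to find $x$ with $\|\nabla\bar\varphi(x)\|\le1/5$, where $\bar\varphi(x)=\bar F(x,B_y\xi)$. The hypotheses of the theorem let us assume that $d_1\ge CT(T+\log n)$ with $C$ large, and that the number of queries is $Q\le d_2(T-1)/2$.

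{\it Step 2: stationary points.} Suppose that $\|B\|\le3$ and $\|\nabla\bar\varphi(x)\|\le1/5$. We claim that
\begin{equation}\label{end}
\|\xi\|<R\qquad\text{and}\qquad s_1,\dots,s_T\ge5 .
\end{equation}
Here $r=(w-B_w\xi,0)$. Since $W$ is a nonincreasing function of $\|r\|$, we have $\|r\|/\sqrt{1+\|r\|^2}\le\|\nabla_w\bar\varphi\|\le1/5$. So $\|r\|<1/4$ and $\Gamma(4\|r\|-1)=1$. The partial gradient in $\xi$ at fixed $r$ is
\[
\nabla h(\xi)-\nabla_\xi W(\xi,r)=\nabla_\xi\bar\varphi+B_w^\top\nabla_w\bar\varphi,
\]
and it has norm at most $4/5$. If $\|\xi\|\ge R$, its norm would be at least $R-C_1\sqrt T\ge1$. So $\|\xi\|<R$.

Suppose that $t$ is the first index with $s_t<5$. Then $\partial_tP_t=p'(s_t)$. For $j>t$ we have $\partial_tP_j\ge0$, because this derivative is $p(s_j)$ times two values of $\Gamma'$. So the component of the partial gradient along $u_t$ is at most $s_t-q'(s_t)-p'(s_t)$. By \eqref{push} this is at most $-1$, a contradiction. This proves \eqref{end}.

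{\it Step 3: a simulated run.} Regard the output $\hat x$ as a last named point $(\hat x,0)$. There are at most $J=2Q+1\le nT$ named points. Process them in order, keeping a {\it level} that starts at $0$. A point processed at level $t<T$ is called {\it key $t$} if
\[
\|\xi\|\le2R,\qquad \|r\|\le1/2,\qquad\text{and either } t=0 \text{ or } s_t\ge4 .
\]
In that case the level rises to $t+1$. After this update, report for the point the germ of the function obtained from $\bar F$ by setting $s_j=0$ for all $j$ above the level. Answer queries from $f$ and the reported germs. The simulated run, up to and including the recognition of key $t$, depends only on $B,u_1,\dots,u_t$.

Let $V_t$ be the span of the $\xi$-parts of keys $1,\dots,t-1$, and let $\Pi_V$ denote orthogonal projection onto $V$. Let $\mathcal E_1$ be the event that the following hold.
\begin{enumerate}[(a)]
\item Every point with $\|\xi\|\le2R$ that is processed at level $t$ has $|s_j|<1$ for all $j>t$.
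\item Whenever level $t\ge1$ is reached, $\|\Pi_{V_t}u_t\|<1/(2R)$.
\end{enumerate}
Given $B,u_1,\dots,u_t$, each later $u_j$ is uniform on the unit sphere of a space of dimension at least $d_1/2$. For a subspace $V$ of dimension at most $T$ that is fixed by this conditioning, $\mathbb E\|\Pi_Vu_j\|\le\sqrt{2T/d_1}\le1/(4R)$. A $1$-Lipschitz function on the unit sphere of $\R^k$ exceeds its mean by $a$ with probability at most $2e^{-cka^2}$ \cite[Theorem 5.1.4]{Ver}. Hence
\[
\Pr\big(\|\Pi_Vu_j\|\ge1/(2R)\big)\le2e^{-cd_1/R^2}.
\]
Apply this to the line spanned by each $\xi$ and to each $V_t$. We obtain $\Pr(\mathcal E_1^c)\le2(J+1)Te^{-cd_1/R^2}\le0.1$.

On $\mathcal E_1$ every reported germ is the true germ. To see this, consider a point processed at level $t<T$. If $\|\xi\|>2R$, then $W$ vanishes near it. Otherwise (a) shows that $q(s_j)$ for $j>t$, and $P_j$ for $j>t+1$, vanish near it in both the true and the reported function. Only $P_{t+1}$ remains to be checked. If the point is a key, this term is reported exactly. If it is not, then $\|r\|>1/2$ or $s_t<4$, and the term contributes nothing near the point. So the simulated and true runs agree on $\mathcal E_1$.

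{\it Step 4: counting keys.} On $\mathcal E_1$, the $\xi$-part $\xi_t$ of key $t\ge1$ satisfies
\[
\dist(\xi_t,V_t)\ge\ip{u_t}{\xi_t}-\|\Pi_{V_t}u_t\|\,\|\xi_t\|\ge2 .
\]
So if level $T$ is reached, there are named points $(\xi_t,w_t,y_t)$, $t=1,\dots,T-1$, with
\begin{equation}\label{keys}
\dist\big(\xi_t,\mathrm{span}\{\xi_1,\dots,\xi_{t-1}\}\big)\ge2,\qquad \|(w_t,y_t)-B\xi_t\|\le1/2 .
\end{equation}
Fix any deterministic sequence that satisfies the first condition. Given $B\xi_1,\dots,B\xi_{t-1}$, the vector $B\xi_t$ is Gaussian with density at most $(d_2/(8\pi))^{d_2/2}$. A ball of radius $1/2$ in $\R^{d_2}$ has volume at most $(\pi e/(2d_2))^{d_2/2}$. The product of these bounds is $(\sqrt e/4)^{d_2}\le2^{-d_2}$. So the second condition holds for all $t$ with probability at most $2^{-d_2(T-1)}$.

Each of the at most $2^Q$ answer strings determines the list of named points, and each list contains at most $J^{T-1}$ sequences. The probability that any of them satisfies \eqref{keys} is therefore at most
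\[
2^QJ^{T-1}2^{-d_2(T-1)}\le\big(J2^{-d_2/2}\big)^{T-1}\le0.1 .
\]
Thus, with probability at least $0.8$, the event $\mathcal E_1$ holds and the level stays below $T$. By (a), the output then has $\|\xi\|>2R$ or $|s_T|<1$, so it violates \eqref{end}. Conditionally on $\|B\|\le3$, an event of probability at least $0.9$, the success probability is less than $1/4$.
\end{proof}

\subsection{Consequences}

Call an algorithm {\it nested} if its UL queries involve only feasible pairs $(x,y^*(x))$. We may give such an algorithm the map $y^*$ for free.

\begin{corollary}\label{cor}
Fix $m$, $\mu\le1$ and $L\ge10$, and let $\eps$ be sufficiently small. Let $\mathcal Q$ be the least number of queries with which a dominance-based algorithm finds an $\eps$-Pareto stationary point with probability at least $3/4$ on every instance satisfying Assumption \ref{A}. The constants below may depend on all fixed quantities.
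\begin{enumerate}[(i)]
\item If $n_1\ge C\eps^{-2}(\eps^{-2}+\log n)$, then
\[
c\big(\eps^{1-m}+n\eps^{-2}\big)\le\mathcal Q\le C\big(\eps^{1-m}+n\eps^{-2}\log^4(n/\eps)\big).
\]
\item Fix also $n_1\ge m$ and $n_2$. If $m\ge4$, then $\mathcal Q=\Theta(\eps^{1-m})$. If $m=3$, then $c\eps^{-2}\le\mathcal Q\le C\eps^{-2}\log^4(1/\eps)$.
\item Fix $n_1\ge m\ge4$ and $n_2$, and restrict to instances with $\sigma^*(x^0)\ge1$. Then $O(\eps^{-2}\log^4(1/\eps))$ queries suffice, but nested algorithms need $\Omega(\eps^{1-m})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) combine Theorems \ref{main}, \ref{lowm} and \ref{lown}. The upper bound in (iii) is Theorem \ref{main}(i) with $\bar\sigma=1$. For the lower bound, add $\sin y_1$ to every $F_i$ in \eqref{inst}. Assumption \ref{A} holds on the same event as before. Every $G_i(x^0)$ now has $y_1$-component $1$, so $\sigma^*(x^0)\ge1$. Since $y^*\equiv0$, neither $\Phi$ nor any answer given to a nested algorithm changes. The proof of Theorem \ref{lowm} therefore applies.
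\end{proof}

\begin{remark}
The term $\eps^{1-m}$ is specific to dominance information. If the objectives can be compared one at a time, Theorem \ref{main} applied to $F_1$ alone finds an $\eps$-Pareto stationary point with $\widetilde O(n\eps^{-2})$ comparisons. In particular, Theorem \ref{lowm} does not cover evolutionary methods that also use objective values, for example through crowding distances.
\end{remark}

\section{Conclusion}

For smooth unconstrained MOBLO with a scalar strongly convex lower level, exact dominance and preference queries suffice to reach Pareto stationarity. The worst-case cost is a start-up term of order $\eps^{1-m}$, plus a term that is polynomial in $m$ and nearly linear in $n_1+n_2$. For fixed $m$, both terms are necessary in the dimension ranges stated above. We have not optimized the factor $m^3$ or the dependence on $\mu$ and $L$, and we have not tested dMOBA numerically. Noisy answers, UL constraints, nonsmooth UL terms and a multi-objective lower level are not covered by our analysis.

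\end{document}
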